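# The Price of an Unseen Dictionary: Sharp Limits for Transformers as Synthetic Data Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakada, Xu, Li and Zhang support synthetic oversampling with a theorem on transformers: given $n$ seed pairs in context, the expected Kullback–Leibler error of the generated data decays exponentially in $n$. We determine how far this guarantee can be improved. Their transformer is fixed before the $d$ token embeddings are drawn, so its layers see only the embeddings in its context. We compute the exact price of this restriction. For identifying a subject, the best error exponent at the first synthetic pair, over transformers of any size, is that of an oracle who knows the dictionary multiplied by $1-(n/d)e^{-2n/d}$. For transformers with suitably bounded outputs, the factor at the $s$-th pair is $1-(n/d)e^{-2(n+s-1)/d}$, so a generator gains by reading its own samples. We give the corresponding formula for general libraries of subjects and label functions, and attain it at constant depth. These exponents hold below a cap, caused by rare dictionaries with one dominant token, that applies to every generator. The cap grows only as $\log^2 n$. In particular, the exponential rate as originally stated fails for large $n$.

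## 1. Introduction

Language models are increasingly used to generate samples for underrepresented groups. Statistical guarantees for this practice depend on the discrepancy between the synthetic and real distributions (Nakada et al., 2024; Xia and Klusowski, 2026; Ma, Lyu and Zhang, 2026). It is therefore important to know how small a generator can make that discrepancy.

Nakada et al. (2024) study a model with $d$ tokens, Gaussian embeddings in $\mathbb R^r$ and temperature $\eta$. The data are determined by a subject and a label function, both taken from a known library with separation margin $\delta$. Their Theorem 3 states that a transformer prompted with $n$ seed pairs has Kullback–Leibler (KL) error
$$
\exp\{-\Omega(n\delta^2/(\eta^2r))\}, \tag{1}
$$
on average over the seed and the embeddings. No lower bound is given.

Exponential identification of a latent task also appears in Wies et al. (2023). Optimal rates have been established for in-context regression (Ma, Wang and Samworth, 2025) and for in-context generation by diffusion transformers (Fu et al., 2026). These results do not address a feature particular to the model of Nakada et al.: its likelihood is normalized over the whole dictionary, while the transformer layers receive only the tokens in the context.

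Our contributions are three-fold. First, we prove a lower bound for every generator with this restriction, regardless of its size or architecture. When $n$ and $d$ are comparable, the bound separates transformers from generators that know the dictionary. Second, we construct a transformer that matches the bound, including the leading constant of the exponent. The optimal exponent is linear in the margin, and it increases as the transformer reads its own output. Finally, we show that every generator has error at least $\exp\{-O(\eta^2r\log^2(nd))\}$. This disproves (1) for large $n$, and our construction matches the order of this exponent too.

Several ingredients are classical. The midpoint change of measure goes back to Chernoff (1952). The loss we compute is a large-deviation counterpart of the missing information principle (Louis, 1982). Features observed only on sampled items arise in capture–recapture (Huggins, 1989) and in partition function estimation (Braams, 2026). Concentration of the normalizer for random embeddings is due to Arora et al. (2016), and domination by a few states is familiar from the random energy model (Derrida, 1981). Our gating and selection layers adapt those of Bai et al. (2023) and Nakada et al.

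We write $|\cdot|$ for the Euclidean norm and $\sigma(t)=\max(t,0)$. Limits are taken as $d\to\infty$, and every quantity not declared constant may depend on $d$.

Section 2 gives the model and our algorithm. Section 3 determines the optimal exponent, and Section 4 establishes the cap. Section 5 discusses the scope of the results. The Appendix contains the proofs.

## 2. In-Context Synthetic Data Generation

### 2.1 Problem setup

The dictionary $U=(u_1,\dots,u_d)$ consists of independent $N(0,I_r/r)$ vectors. Put $g_x=\sqrt r\,u_x$ and $\beta=1/(\eta\sqrt r)$. A vector $h\in\mathbb R^r$, called a *tilt*, defines the token distribution
$$
p_h(x)=\frac1d\exp\{\langle h,g_x\rangle-\Lambda(h)\},\qquad \Lambda(h)=\log\Big(\frac1d\sum_{x=1}^d e^{\langle h,g_x\rangle}\Big).
$$
The library is $\Theta=\mathcal Z\times\mathcal F$, where $\mathcal Z$ is a finite set of unit vectors, the subjects, and $\mathcal F$ is a finite set of maps $\mathbb R^r\to\mathbb R^r$. Given $U$ and $\theta=(z,f)$, the $n$ seed pairs are independent with law $P_\theta$, defined by
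$$
X\sim p_{\beta z},\qquad Y\mid X\sim p_{\beta f(u_X)}.
$$

We use the transformer of Nakada et al. The input $\mathbf x_j$ at position $j$ contains the token's embedding, zero padding, and a positional encoding from which $1$, $j$ and the parity of $j$ can be read linearly. An attention head adds $\sum_l\sigma(\langle \mathsf Q\mathbf x_j,\mathsf K\mathbf x_l\rangle)\mathsf V\mathbf x_l$ to $\mathbf x_j$. A feedforward block adds $\mathsf W_2\sigma(\mathsf W_1\mathbf x_j)$. If $o$ denotes the first $r$ output coordinates at the last position, the next token is drawn with tilt $o/(\tau\sqrt r)$, where $\tau$ is the sampling temperature.

Generators may depend on $n,d,\eta$ and $\Theta$, but not on $\theta$. We distinguish three classes, calling a token *long* if $|u_x|>\log d$.

- An *oracle* may use $U$ and the seed in any way.
- A *blind* generator draws each token from some $p_h$, where $h$ is an arbitrary measurable function of the embeddings of the earlier tokens.
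- A blind generator is *tame* if $|h|\le\beta$ as long as no long token has appeared.

Every transformer whose weights do not depend on $U$ is blind. The transformer of Nakada et al. is tame at $\tau=\eta$, the temperature used in their proof.

Let $Q_s$ be the law of the $s$-th synthetic pair given $U$ and all earlier tokens. The risk is
$$
R_s=\max_{\theta\in\Theta}\mathbb E_\theta\, D_{\rm KL}(P_\theta\,\|\,Q_s),
$$
where the expectation includes $U$. Nakada et al. first average $Q_s$ over the earlier synthetic tokens. Their criterion equals ours at $s=1$ and is no larger for $s>1$, by convexity.

To separate the two phenomena we study, we also use the risk $R_s^\circ$ obtained by restricting the expectation to
$$
\mathcal N=\Big\{\max_x\beta|g_x|\le\tfrac c2\log d\Big\},
$$
with the constant $c$ from Assumption 2 below. This event excludes dominant tokens, and $R_s\ge R_s^\circ$.

### 2.2 An algorithm for synthetic data generation

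Suppose the context consists of the seed and $k$ synthetic pairs, with tokens $W_1,\dots,W_N$, where $N=2(n+k)$. We skip every label whose covariate is long. A token is *seen* if it occurs at a position that is not skipped. Let $K$ be the number of unseen tokens, and put
$$
\hat g=\frac1d\sum_{x\text{ seen}}g_x .
$$
Each seen token enters this sum once, however often it occurs.

For $\theta=(z,f)$, let $h_j^\theta$ be $\beta z$ at a seed covariate and $\beta f(u_{W_{j-1}})$ at a seed label. At a synthetic position, let it be the tilt that was actually used. At a skipped position, let it be zero. With $H_\theta=\sum_jh_j^\theta$, define
$$
S(\theta)=\sum_{j=1}^N\Big\{\langle h_j^\theta,g_{W_j}-\hat g\rangle-\frac12|h_j^\theta|^2\Big\}+\frac{K}{2d^2}|H_\theta|^2. \tag{2}
$$
The last term arises from integrating out the unseen embeddings.

**Algorithm 1** (with parameter $k\ge0$, breaking ties by a fixed order on $\Theta$).

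1. Let $\hat\theta_0$ maximize (2), computed from the seed alone.
2. Generate $k$ pairs from $P_{\hat\theta_0}$.
3. Let $\hat\theta_1$ maximize (2), computed from the seed and these $k$ pairs.
4. Generate all further pairs from $P_{\hat\theta_1}$.

## 3. Theory for Generators with an Unseen Dictionary

### 3.1 Regularity conditions

For $\theta=(z,f)$, $\theta'=(z',f')$ and $u\sim N(0,I_r/r)$, define
$$
D_\gamma(\theta,\theta')=|z-z'|^2+\mathbb E|f(u)-f'(u)|^2-\gamma\,\big|z-z'+\mathbb E\{f(u)-f'(u)\}\big|^2 ,
$$
and let $\Delta^2=\min_{\theta\ne\theta'}D_0(\theta,\theta')$. Fix constants $A\ge1$ and $c\in(0,1/10]$.

**Assumption 1.** Each $f\in\mathcal F$ is a composition of $L_0$ feedforward blocks and satisfies $|f(u)|\le\max(1,|u|/\log d)$. Moreover, $2\le|\Theta|\le d^A$ and $\Delta\ge(\log d)^{-A}$.

**Assumption 2.** We have $2\le r\le\log d$, $\beta\le1/\log d$, $n\le d^A$, $n\beta^2\le d^{1-5c}$ and $n\beta^2\Delta^2/\log d\to\infty$.

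The networks of Nakada et al. are positively homogeneous and bounded by $1$ on the ball of radius $\log d$, so they satisfy our growth condition. Their margin condition, with $\delta$ at least an inverse power of $\log d$, gives $\Delta^2\ge(2-o(1))\delta$. For labels, this follows by adding their inequalities for $(f,f')$ and $(f',f)$ and using Step 1 of Lemma 3.

The bound on $\beta$ is their temperature condition. The last part of Assumption 2 holds when $n\gg\eta^2r\log d/\delta$, whereas they require $n\gtrsim\eta^2r\log^4d/\delta^2$. The upper bounds on $n$ are additional. They allow $n\asymp d$ whenever $\eta\sqrt r$ is at least a fixed positive power of $d$.

### 3.2 The lower bound

Define
$$
\gamma_s=\frac nd\,e^{-2(n+s-1)/d},\qquad I_s=\frac{n}{8\eta^2r}\min_{\theta\ne\theta'}D_{\gamma_s}(\theta,\theta'),\qquad I_\infty=\frac{n\Delta^2}{8\eta^2r}.
$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $s=s(d)\ge1$.*

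1. *Every blind generator satisfies $R_1^\circ\ge\exp\{-(1+o(1))I_1\}$.*
2. *Every tame generator satisfies $R_s^\circ\ge\exp\{-(1+o(1))I_s\}$.*
3. *Every oracle satisfies $R_s^\circ\ge\exp\{-(1+o(1))I_\infty\}$.*

Since $\gamma_s\le1/(2e)$, we always have
$$
(1-1/e)D_0\le D_{\gamma_s}\le D_0. \tag{3}
$$
A pair differing in only one component has $D_{\gamma_s}\ge(1-\gamma_s)D_0$. A pair differing in both has $D_0\ge2\Delta^2$, and hence $D_{\gamma_s}>\Delta^2$. Therefore $I_s\ge(1-\gamma_s)I_\infty$, with equality when a closest pair differs in its subject.

The formula has a simple explanation. The generator must compare the average embedding in the seed with the average over the dictionary. A fraction $e^{-2(n+s-1)/d}$ of the dictionary is unseen, and a small common displacement of those embeddings can imitate part of a change of subject. It can also imitate part of a change in the mean of $f$, but none of a change with mean zero.

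### 3.3 Transformers that attain the lower bound

Let $J=\eta^2r\log^2d$ and $c_0=c^2/25$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $s=s(d)\ge1$. There is a transformer with $L_0+O(1)$ layers, and with token dimension and number of heads $O(r|\Theta|)$, that is tame at $\tau=\eta$ and satisfies*
$$
\sup_{s'\ge1}R^\circ_{s'}\le e^{-(1-o(1))I_1},\qquad \sup_{s'\ge s}R^\circ_{s'}\le e^{-(1-o(1))I_s}.
$$
*For large $d$, it also satisfies $R_{s'}\le R^\circ_{s'}+e^{-c_0J}$ for every $s'$.*

All three parts of Theorem 1 are thus sharp. In particular, the oracle exponent is reached once $s/d\to\infty$. When $s=o(d)$, we have $I_s=(1+o(1))I_1$, so no tame generator can improve the exponent that early. The improvement does not conflict with the data processing inequality, because sampling a token reveals an embedding that may be new.

Nakada et al. select the subject by maximizing $\sum_i\langle z,u_{X_i}\rangle$. The next result shows that a sharper analysis of that rule could not give Theorem 2.

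**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $n/d\to\lambda\in(0,\infty)$. If the true subject is $z$, then any other subject $z'$ satisfies*
$$
\mathbb P\Big(\sum_i\langle z'-z,u_{X_i}\rangle>0\Big)\ge\exp\Big\{-\frac{1+o(1)}{1+\lambda}\cdot\frac{n|z-z'|^2}{8\eta^2r}\Big\}.
$$

The table evaluates these formulas for subject identification, as fractions of the oracle exponent.

| $n/d$ | 0.1 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| Rule of Nakada et al., at most | 0.909 | 0.667 | 0.500 | 0.333 |
| Best blind generator, $s=1$ | 0.918 | 0.816 | 0.865 | 0.963 |
| Best tame generator, $s=d/2$ | 0.970 | 0.932 | 0.950 | 0.987 |

## 4. Theory for Dictionaries with a Dominant Token

We next show that a term like $e^{-c_0J}$ in Theorem 2 is unavoidable. The following bound is nonasymptotic and needs neither assumption.

**Theorem 3.** *Let $d\ge3$, $r\ge2$ and $\beta\le1$. Suppose two subjects satisfy $\langle z,z'\rangle=1-\delta$ with $0<\delta<2$. There is an absolute constant $c_1>0$ such that, for all $n,s\ge1$, every oracle satisfies*
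$$
R_s\ge c_1\Big(\frac{\beta^2\delta}{nd}\Big)^2\exp\Big\{-\frac12\Big(1+\frac{\log(120nd)}{\beta\sqrt{1-\delta/2}}\Big)^2\Big\}.
$$
*For a transformer and $s=1$, this holds even if $\tau$ may depend on $\theta$.*

The last sentence covers the minimization over $\tau$ in Theorem 3 of Nakada et al. For a concrete counterexample to (1), take $r=2$, two orthogonal subjects, $\mathcal F=\{u\mapsto\pm u/\log d\}$, $\eta\sqrt r=\log d$ and $n=d$. Each of these label functions is a single feedforward block.

With probability $1-e^{-\Omega(\log^2d)}$, all $|g_x|\le0.1\log d$ and $d^{-1}\sum_x|u_x|^2\ge0.9$. Then $\mathbb E(|u_X|^2\mid U)\ge1/2$, so their hypotheses hold for large $d$ with margin $1/\log^2d$. The bound (1) would be $\exp\{-\Omega(d/\log^6d)\}$, whereas the risk is at least $\exp\{-O(\log^4d)\}$. Their proof bounds the error for typical dictionaries, but omits the atypical ones when averaging over $U$.

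Combining Theorems 1–3 gives the statement that replaces (1).

**Corollary 1.** *Suppose Assumptions 1 and 2 hold. Let $R^*$ be the infimum of $\sup_sR_s$ over transformers whose weights do not depend on $U$. If $I_1\le c_0J$, then*
$$
-\log R^*=(1+o(1))\,I_1 .
$$
*If two distinct subjects have inner product at least $-1/2$, as is automatic when $|\mathcal Z|\ge3$, then without any restriction on $I_1$,*
$$
-\log R^*\asymp\min\Big\{\frac{n\Delta^2}{\eta^2r},\ \eta^2r\log^2d\Big\}.
$$
*Both conclusions also hold for the criterion of Nakada et al.*

Their conditions permit $\eta\sqrt r$ to be as large as $\sqrt d$, up to logarithms. When $\eta\sqrt r$ exceeds $d^{1/4}$, sample sizes $n\asymp d$ lie below the cap. The loss from unseen tokens then appears in their own risk, without restriction to $\mathcal N$.

## 5. Discussion

We have identified two limits on in-context generation in this model. Unseen embeddings cost an explicit fraction of the exponent, at most $1/(2e)$, which the generator can recover by reading its own samples. Dominant tokens impose a cap that no generator can remove.

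Our exponents concern the average over dictionaries, as in Nakada et al. A model whose weights are fitted to its dictionary is an oracle in our terminology, so only the oracle lower bounds apply to it. Theorem 2 is an existence result. Its weights may be large and, unlike those of Nakada et al., depend on $n$ and $\eta$.

Two questions remain open. We determine the cap only up to a constant in the exponent. We also do not know how much faster a generator that is not tame could learn the dictionary by steering its samples toward unseen tokens.

## Appendix A. Auxiliary lemmas

In Appendices A and B, Assumptions 1 and 2 hold and $d$ is large. They imply $\beta\ge d^{-O(1)}$ and $\log d\ll I_\infty\le n\beta^2$. Factors polynomial in $d$ therefore do not affect our exponents.

### A.1 Regular dictionaries

Let $\bar g=d^{-1}\sum_xg_x$ and $\psi(t)=e^t-t$. Let $\mathcal G_0$ be the set of dictionaries satisfying
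$$
\max_x|g_x|\le3\sqrt{\log d},\qquad|\bar g|\le d^{-1/3},\qquad\sup_{|h|\le\beta}\Big|\frac1d\sum_x\psi(\langle h,g_x\rangle)-e^{|h|^2/2}\Big|\le\beta^2d^{-1/3}.
$$
Then $\mathbb P(\mathcal G_0)\to1$. The first two conditions follow from Gaussian tail bounds. For the third, expand in the tensors $d^{-1}\sum_xg_x^{\otimes l}-\mathbb Eg^{\otimes l}$. The Frobenius norm of the $l$-th tensor has mean at most $(\mathbb E|g|^{2l}/d)^{1/2}\le(3rl)^{l/2}/\sqrt d$. Hence the supremum has mean at most
$$
d^{-1/2}\sum_{l\ge2}\frac{\beta^l(3rl)^{l/2}}{l!}=O(\beta^2r/\sqrt d),
$$
and Markov's inequality applies.

Put $\rho=d^{1/2-2c}$, so that $\rho^2\ge d^cn\beta^2$. For $i=1,2$, let $\mathcal G_i$ consist of the arrays $(g_x)$ that lie within Frobenius distance $i\rho$ of $\mathcal G_0$ and satisfy $\max_x\beta|g_x|\le(ic/2)\log d$. Then $\mathcal G_0\subset\mathcal G_1\subset\mathcal N$.

Gaussian isoperimetry (Borell, 1975) implies that the $\rho$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-e^{-\rho^2/2}$. Thus
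$$
\mathbb P(\mathcal N\setminus\mathcal G_1)\le e^{-\rho^2/2}. \tag{4}
$$

**Lemma 1.** *The following hold uniformly over $U\in\mathcal G_2$ and $|h|\le\beta$.*

*(a) $\big|\Lambda(h)-\langle h,\bar g\rangle-|h|^2/2\big|\le\beta^2d^{-c/2}$.*

*(b) Outside a set $B=B(U)$ of at most $4\rho^2\beta^2\log d$ tokens, $p_h(x)=(1+o(1))/d$. The set $B$ and the long tokens together have $p_h$-mass $O(d^{-3c})$. Every token has $p_h(x)\ge d^{-3/2}$.*

*Proof.* Write $g_x=g_x^0+v_x$, with $(g_x^0)\in\mathcal G_0$ and $\sum_x|v_x|^2\le4\rho^2$. Between $\langle h,g_x^0\rangle$ and $\langle h,g_x\rangle$ we have $|\psi'(t)|\le|t|e^{|t|}\le d^c|t|$. Replacing $g^0$ by $g$ therefore changes the average of $\psi$ by at most
$$
\frac{d^c\beta^2}{d}\sum_x|v_x|\big(3\sqrt{\log d}+|v_x|\big)=O(\beta^2d^{-c}\sqrt{\log d}).
$$
It follows that $e^{\Lambda(h)}=e^{|h|^2/2}+\langle h,\bar g\rangle+O(\beta^2d^{-c}\sqrt{\log d})$. Since $|\bar g|\le3d^{-2c}$, taking logarithms proves (a). In particular, $\Lambda(h)=o(1)$.

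For (b), take $B=\{x:\beta|v_x|>(\log d)^{-1/2}\}$. Outside $B$ we have $|\langle h,g_x\rangle|\le4(\log d)^{-1/2}$. Long tokens have $|v_x|\ge1$, so at most $8\rho^2$ tokens are long or in $B$. Finally, every token has probability between $d^{-1-c}/2$ and $2d^{c-1}$. ∎

### A.2 Moving the unseen embeddings

Both bounds use the following setting. A *scheme* has $N=2(n+k)$ positions, with $k\le n\log d$.

- The seed tilts under $\theta=(z,f)$ are $\beta z$ and $\beta\tilde f(u_{X_i})$, where $\tilde f(u)=f(u)\mathbf 1\{|u|\le\log d\}$. We allow $\theta$ to be a convex combination of library members.
- The later tilts have norm at most $\beta$. They are functions of the embeddings already drawn, and these functions do not depend on $\theta$.
- Either all labels of long covariates are skipped, or none are. A skipped position has no draw and has tilt zero.

The *record* is the list of tokens drawn, with their embeddings. The score (2) is a function of the record. Put $\xi=N\beta^2d^{-c/2}$, which is $o(I_\infty)$.

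**Lemma 2.** *Let $F\ge0$ be a function of the record that vanishes when $nK>d^2$. For any two parameters $\theta,\vartheta$ and $i\in\{0,1\}$,*
$$
\mathbb E_\theta[F;\mathcal G_i]\le e^{2\xi}\,\mathbb E_\vartheta\big[Fe^{S(\theta)-S(\vartheta)};\mathcal G_{i+1}\big].
$$

*Proof.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^r$. The joint density of the dictionary and the draws is $\prod_x\varphi(g_x)\prod_jp_{h_j^\theta}(W_j)$. Apply Lemma 1(a), substitute $\bar g=\hat g+d^{-1}\sum_{x\text{ unseen}}g_x$, and complete the square. On $\mathcal G_2$, the density is within a factor $e^{\pm\xi}$ of
$$
d^{-\#\text{draws}}\;e^{S(\theta)}\prod_{x\text{ seen}}\varphi(g_x)\prod_{x\text{ unseen}}\varphi(g_x+H_\theta/d). \tag{5}
$$
Fix the record and translate every unseen $g_x$ by $v=(H_\theta-H_\vartheta)/d$. This preserves Lebesgue measure and turns the last product in (5) into its counterpart for $\vartheta$.

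Only seed tilts depend on the parameter, so $|v|\le4n\beta/d$. If $nK\le d^2$, then $K|v|^2\le16n\beta^2\le\rho^2$. Also $\beta|v|=o(1)$. The translation therefore maps $\mathcal G_i$ into $\mathcal G_{i+1}$. Integrating over records proves the claim. ∎

### A.3 The observed information

For distinct $\theta,\theta'\in\Theta$, let $\bar\theta$ be their midpoint and put $\theta_t=\bar\theta+t(\theta-\bar\theta)$ for $|t|\le1$. Since (2) is quadratic in the tilts,
$$
S(\theta_t)-S(\bar\theta)=tM-\frac{t^2}8V,\qquad V=\sum_j|h_j^\theta-h_j^{\theta'}|^2-\frac K{d^2}|H_\theta-H_{\theta'}|^2, \tag{6}
$$
where $M$ is a function of the record.

**Lemma 3.** *Fix $\varepsilon,C>0$ and put $\gamma=\gamma_{k+1}$. For large $d$, uniformly over schemes, pairs and $t$, the $\mathbb P_{\theta_t}$-probability that $U\in\mathcal G_1$ and one of the inequalities*
$$
|nK/d^2-\gamma|\le\varepsilon,\qquad|V-n\beta^2D_\gamma(\theta,\theta')|\le\varepsilon n\beta^2D_0(\theta,\theta')
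$$
*fails is at most $e^{-CI_\infty}$.*

*Proof.* Put $\phi=\tilde f-\tilde f'$, so $|\phi|\le2$, and abbreviate $D_0=D_0(\theta,\theta')$. Then
$$
\frac V{n\beta^2}=|z-z'|^2+\frac1n\sum_i|\phi(u_{X_i})|^2-\frac{nK}{d^2}\Big|z-z'+\frac1n\sum_i\phi(u_{X_i})\Big|^2. \tag{7}
$$
Truncating $f$ and $f'$ changes their Gaussian moments by $e^{-\Omega(\log^2d)}$, which is negligible.

**Step 1.** We first control the two averages in (7). By Hoeffding's inequality, the dictionary averages of $|\phi|^2$ and of each coordinate of $\phi$ are within $d^{-c}$ of their Gaussian means, except with probability $2(r+1)\exp(-d^{1-2c}/8)$. For such a dictionary in $\mathcal G_1$, Lemma 1(b) gives
$$
\mathbb E(|\phi(u_X)|^2\mid U)=(1+o(1))\mathbb E|\phi(u)|^2+O(d^{-c}),\qquad\mathbb E(\phi(u_X)\mid U)=\mathbb E\phi(u)+o(\sqrt{D_0}).
$$
Given $U$, the seed covariates are independent, so Bernstein's inequality applies. A deviation of $\varepsilon D_0$ in the average of $|\phi|^2$ has probability $e^{-\Omega(nD_0)}$. A deviation of $\varepsilon\sqrt{D_0/r}$ in one coordinate of the average of $\phi$ has probability $\exp\{-\Omega(n\min(1/r,\sqrt{D_0/r}))\}$. All these exponents are of larger order than $I_\infty$, because $n\beta^2\le d^{1-5c}$ and $r\beta^2\to0$.

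**Step 2.** We next control $K$, given $U\in\mathcal G_1$. By passing to subsequences, we may assume that $\lambda=n/d$ converges in $[0,\infty]$. If $\lambda\to0$, then both $nK/d^2$ and $\gamma$ tend to zero.

If $\lambda\to\infty$, then $\gamma\to0$ and $n|B|/d^2\to0$. Put $q=\lceil\varepsilon d/(2\lambda)\rceil$. The probability that the seed covariates miss some $q$ tokens outside $B$ is at most
$$
(ed/q)^qe^{-q\lambda/2}\le e^{-q\lambda/4}\le e^{-\varepsilon d/8}.
$$

Suppose finally that $\lambda$ has a finite positive limit, and first let $N=O(d)$. By Lemma 1(b), each pair has, given the past, a law within $o(1)$ in total variation of the uniform law on $[d]^2$. Couple the pairs sequentially to independent uniform pairs. Except with probability $e^{-\Omega(d)}$, at most $\varepsilon d$ pairs disagree. For uniform draws, the bounded differences inequality puts the unseen fraction within $\varepsilon$ of $e^{-N/d}$, again except with probability $e^{-\Omega(d)}$. Hence $K/d=e^{-N/d}+O(\varepsilon)$. If $N/d\to\infty$, apply this to an initial segment of length a large constant times $d$, and use that $K$ can only decrease.

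Substituting both steps into (7) and rescaling $\varepsilon$ proves the lemma. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 1

We begin with parts 1 and 2, assuming $k=s-1\le n\log d$. Use the scheme without skips in which the synthetic tilts are those of the generator, replaced by zero once a long token has appeared. Tameness makes this a valid scheme, and it is not needed when $k=0$. The scheme agrees with the actual process on records without long tokens.

Let $\theta,\theta'$ attain the minimum in $I_s$, and fix $\varepsilon\le1/10$.

**Step 1.** We bound the likelihood ratio under the midpoint. For any record event $\mathcal A\subset\{nK\le d^2\}$, Lemma 2 and (6) give
$$
\mathbb E_{\bar\theta}\big[e^{tM-t^2V/8};\mathcal A\cap\mathcal G_0\big]\le e^{2\xi}\,\mathbb P_{\theta_t}(\mathcal A\cap\mathcal G_1). \tag{8}
$$
By Lemma 3 and (3), with $\mathbb P_{\bar\theta}$-probability tending to one, $U\in\mathcal G_0$, $nK\le d^2$ and $|V/8-I_s|\le2\varepsilon I_s$. Apply Markov's inequality to (8) with $t=\pm\varepsilon$. With probability tending to one,
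$$
|M|\le\varepsilon V/8+(2\xi+\log d)/\varepsilon,\qquad\text{and hence}\qquad|M|+V/8\le(1+4\varepsilon)I_s. \tag{9}
$$

**Step 2.** We turn the generator into a test based on the record. The lower bound on $V$ shows that some seed position $j$ has $|h_j^\theta-h_j^{\theta'}|\ge\beta\Delta/2$. Take the first such position. Put $y=W_1$ and $y'=W_2$, which are distinct with probability tending to one.

With probability $1-O(1/d)$, we have $|\langle w,g_a-g_b\rangle|\ge d^{-4}|w|$ for all tokens $a\ne b$ and all $w$ among $z-z'$ and $f(u_x)-f'(u_x)$, $x\in[d]$. Indeed, at least one of $g_a,g_b$ is independent of the other variables involved, so each of these $O(d^3)$ conditions fails with probability at most $d^{-4}$. Consequently
$$
\ell=\langle h_j^\theta,g_y-g_{y'}\rangle,\qquad \ell'=\langle h_j^{\theta'},g_y-g_{y'}\rangle
$$
satisfy $|\ell-\ell'|\ge2\zeta$, where $\zeta=\beta\Delta d^{-4}/4$.

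If $j$ is a covariate position, $\ell$ is the log odds of $\{X=y\}$ against $\{X=y'\}$ under $P_\theta$. If $j$ is the label position following a covariate $x$, it is the log odds of $(x,y)$ against $(x,y')$. Let $\hat\ell$ be the same log odds under $Q_s$. The normalizers cancel and the generator is blind, so $\hat\ell$ is a function of the record. It is at distance at least $\zeta$ from $\ell$ or from $\ell'$.

**Step 3.** Let $\mathcal A$ be the event that the record has no long token, $nK\le d^2$, (9) holds, $j$ exists, $y\ne y'$ and $|\hat\ell-\ell|\ge\zeta$. Dictionaries in $\mathcal G_0$ have no long tokens. After exchanging $\theta$ and $\theta'$ if necessary, we therefore have $\mathbb P_{\bar\theta}(\mathcal A\cap\mathcal G_0)\ge1/3$. Taking $t=1$ in (8) gives
$$
\mathbb P_\theta(\mathcal A\cap\mathcal G_1)\ge\tfrac13\exp\{-2\xi-(1+4\varepsilon)I_s\}.
$$
On $\mathcal A\cap\mathcal G_1$, both events defining $\ell$ have $P_\theta$-probability at least $d^{-3}$, by Lemma 1(b). An error of $\zeta$ in their log odds forces a total variation distance of at least $\zeta d^{-3}/8$. Pinsker's inequality then gives $D_{\rm KL}(P_\theta\|Q_s)\ge d^{-O(1)}$. Since $\mathcal G_1\subset\mathcal N$ and $\varepsilon$ is arbitrary, the bound follows.

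**Step 4.** For part 3, replace $Q_s$ by its conditional mean given $U$ and the seed, which cannot increase the risk. Repeat the argument with $k=0$ and the whole dictionary included in the record, so that $K=0$ and $\hat g=\bar g$. Lemma 2 holds with no translation, and Step 1 of Lemma 3 gives $V=(1+o_p(1))n\beta^2D_0$. The log odds $\hat\ell$ is again a function of the record, unless it is undefined, in which case the KL error is infinite. This gives the exponent $I_\infty$.

Finally, if $s-1>n\log d$, then $\gamma_s=O(1/\log d)$, and part 2 follows from part 3. ∎

### B.2 Proof of Theorem 2

Take $k=\min(s-1,\lfloor n\log d\rfloor)$, so that $I_{k+1}=(1+o(1))I_s$.

**Step 1.** We bound the selection error of Algorithm 1. Skipped labels affect neither its scores nor its later tilts, so the remaining draws form a scheme. Let $\theta$ be the truth and $\theta'\ne\theta$. By (6), the inequality $S(\theta')\ge S(\theta)$ means that $M\le0$, and hence that $S(\theta)-S(\bar\theta)\le-V/8$. Lemma 2 with $i=1$ gives
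$$
\mathbb P_\theta\big(S(\theta')\ge S(\theta),\ V/8\ge(1-2\varepsilon)I_{k+1},\ nK\le d^2,\ \mathcal G_1\big)\le e^{2\xi-(1-2\varepsilon)I_{k+1}}.
$$
Combine this with Lemma 3, (3), (4) and a union bound over $\theta'$. We obtain
$$
\mathbb P_\theta(\hat\theta_1\ne\theta,\ \mathcal N)\le e^{-(1-o(1))I_s}.
$$
The case $k=0$ gives the same bound for $\hat\theta_0$, with exponent $I_1\le I_s$.

**Step 2.** We pass to the risk. The loss is zero when the selection is correct. Put $\Gamma=\max_x|g_x|$. Since $|\log p_h-\log p_{h'}|\le2|h-h'|\Gamma$, the loss never exceeds $4\beta\Gamma(2+\Gamma)$. On $\mathcal N$ this is polynomial in $d$, which proves the bounds on $R^\circ_{s'}$. Moreover,
$$
\mathbb P(\mathcal N^c)\le d\exp\Big\{-\frac12\Big(\frac{c\log d}{2\beta}-\sqrt r\Big)^2\Big\}\le e^{-c^2J/10}.
$$
By the Cauchy–Schwarz inequality, $\mathcal N^c$ contributes at most $e^{-c_0J}$ to the risk.

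**Step 3.** We list three operations, each of which takes $O(1)$ layers and writes to unused coordinates.

- Feedforward blocks apply any ReLU network of constant depth at each position.
- An attention head computes $\sum_l\sigma(b(\mathbf x_j,\mathbf x_l))v_l$ for any bilinear form $b$ and stored coordinate $v$. For integers $i$, we have $\mathbf 1\{i\ge0\}=\sigma(i+1)-\sigma(i)$. We can therefore sum over a fixed range of positions, or copy from position $j-1$.
- If $|a|\le C$ and $i$ is an integer, then $\sigma(a+2Ci+C)-\sigma(2Ci+C)=a\mathbf 1\{i\ge0\}$. Using $i=l-j$ and $i=l-j-1$, four heads compute the product $a_jv_j$ of two bounded coordinates.

**Step 4.** We implement Algorithm 1, using a small parameter $\omega>0$. First clip each embedding coordinate to $[-1/\omega,1/\omega]$. All aggregates below involve only the first $N$ positions, so the computed quantities are bounded uniformly in the sequence length.

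At position $j$, compute $|u_{W_j}|^2$ and all $f(u_{W_j})$, the latter in $L_0+O(1)$ layers. Approximate the indicator that the token is not long by a ramp of width $\omega$ in $|u_{W_j}|^2$. Copy these values to the next position. This gives the seed tilts $h_j^\theta$, and a flag $\kappa_j$ indicating that $j$ belongs to the seed and is not skipped.

One head computes the multiplicities
$$
C_j=\sum_l\sigma\big(1-|u_{W_j}-u_{W_l}|^2/\omega\big)\kappa_l .
$$
Apply a bounded piecewise linear function that equals $1/C_j$ when $C_j\in\{1,\dots,N\}$, and multiply by $\kappa_j$ to obtain $w_j$. When the flags and multiplicities are exact, $d-K=\sum_jw_j$ and $d\hat g=\sum_jw_jg_{W_j}$. Sums and products now give all the scores (2).

To select a maximizer, compute
$$
e_\theta=\sigma\Big(1-\frac1\omega\sum_{\theta'}\sigma\big(S(\theta')-S(\theta)\big)\Big),\qquad\pi_\theta=\sigma\Big(1-\sum_{\theta'<\theta}e_{\theta'}\Big)-\sigma\Big(1-\sum_{\theta'\le\theta}e_{\theta'}\Big).
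$$
Then $\pi$ is always a probability vector. It is the point mass at the first maximizer when $\omega$ is below every positive gap between scores.

At positions $2n<j\le N$, recover the tilt as the $\pi$-average of $\beta z$ or of $\beta f(u_{W_{j-1}})$, set to zero if the position is skipped. Repeat the computation on the first $N$ positions to obtain a second vector $\pi'$. At position $j$, output the weighted average of $z$ if $j$ is even, and of $f(u_{W_j})$ if $j$ is odd. Use the weights $\pi$ for $j<N$ and $\pi'$ for $j\ge N$. This transformer has the stated size and is tame at $\tau=\eta$.

**Step 5.** Fix $n$ and $d$. For almost every $U$, the embeddings are distinct and none has norm exactly $\log d$. There are finitely many token sequences of length $N$. Hence, for all sufficiently small $\omega$, depending on $U$, the transformer agrees with Algorithm 1 on every history and at every step.

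The integrable bound $4\beta\Gamma(2+\Gamma)$ on the loss holds for every $\omega$. By dominated convergence, the risks tend to those of Algorithm 1 as $\omega\to0$, uniformly in $s'$. Choose a deterministic $\omega$ for which the difference is at most $e^{-d}$. This does not change the exponents, and the bound on $\mathcal N^c$ from Step 2 still applies. ∎

### B.3 Proof of Proposition 1

Put $w=z-z'$, $t=1/(2+2\lambda)$, $z_t=z-tw$ and $T=n\beta^2|w|^2$. Consider the reference law under which $U$ is Gaussian and the covariates have tilt $\beta z_t$. Let
$$
M=\sum_i\langle\beta w,\ g_{X_i}-\bar g-\beta z_t\rangle .
$$
On $\mathcal G_0$, Lemma 1(a) gives $\log\mathbb E(e^{aM}\mid U)=a^2T/2+o(T)$ for each fixed $|a|<t$. Hence $M=o_p(T)$. Also $n\langle\beta w,\bar g\rangle=O_p(\sqrt T)$ and $\langle w,z_t\rangle=\lambda t|w|^2$. It follows that
$$
\sum_i\langle\beta w,g_{X_i}\rangle=(\lambda t+o_p(1))T.
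$$

Subtract $v=(\lambda t+\varepsilon)\beta w$ from every $g_x$. This leaves every $p_h$ unchanged, and makes the last sum negative with probability tending to one. The log ratio of the true density at the translated point to the reference density at the original point is
$$
tM-\frac{t^2T}2+d\langle v,\bar g\rangle-\frac{d|v|^2}2+o(T)=-\frac{T}{8(1+\lambda)}-O(\varepsilon T)+o_p(T).
$$
Integrating and letting $\varepsilon\to0$ proves the claim. ∎

## Appendix C. Proof of Theorem 3

Put $a=\beta\sqrt{1-\delta/2}$, $b=\beta\sqrt{\delta/2}$ and $L=\log(120nd)$. Let $\alpha_x$ and $w_x$ be the coordinates of $g_x$ along the orthogonal directions $z+z'$ and $z-z'$. They are independent standard normal variables. The covariate laws under $z$ and $z'$ are $p_\pm(x)\propto e^{a\alpha_x\pm bw_x}$.

**Step 1.** Let $\mathcal B$ be the event that

- $\alpha_1\in[L/a,L/a+1]$ and $|w_1|\le1$;
- $|\alpha_2|,|\alpha_3|\le b/2$, $w_2\in[1,2]$ and $w_3\in[-2,-1]$;
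- $\sum_{x\ge4}e^{a\alpha_x\pm bw_x}\le8d$ for both signs.

Each summand in the last condition has mean at most $\sqrt e$, so that condition has probability at least $1/2$ by Markov's inequality. By independence,
$$
\mathbb P(\mathcal B)\gtrsim b^2\exp\{-(1+L/a)^2/2\},
$$
where implied constants in this proof are absolute.

On $\mathcal B$, under either sign, token $1$ has weight between $44nd$ and $120e^2nd$. The other tokens have total weight at most $8d+2e^3\le22d$. Thus $p_\pm(1)\ge1-1/(2n)$, and all seed covariates equal $1$ with probability at least $1/2$.

Tokens $2$ and $3$ have weights at least $e^{-3}$. Their log odds is at least $b$ under $p_+$ and at most $-b$ under $p_-$. Therefore
$$
p_+(2)-p_+(3)\gtrsim\frac b{nd},\qquad p_-(3)-p_-(2)\gtrsim\frac b{nd}. \tag{10}
$$

**Step 2.** Compare $(z,f)$ and $(z',f)$ for any one $f\in\mathcal F$. Condition on a dictionary in $\mathcal B$ and on all seed covariates being $1$. The labels and all generated tokens then have the same law under both parameters.

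Let $q$ be the covariate marginal of $Q_s$. If $q(2)\le q(3)$, then (10) and Pinsker's inequality give a loss $\gtrsim(b/(nd))^2$ under $z$. Otherwise they give such a loss under $z'$. The sum of the two risks is therefore at least a constant times $\mathbb P(\mathcal B)\,(b/(nd))^2$, which is the stated bound.

For a transformer at $s=1$, the order of $q(2)$ and $q(3)$ does not depend on $\tau>0$. The argument thus also allows different temperatures under the two parameters. ∎
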